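\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\y}{{\bf y}}
\newcommand{\e}{{\bf e}}
\newcommand{\z}{{\bf z}}
\newcommand{\uu}{{\bf u}}
\newcommand{\x}{{\bf x}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\DAN}{\mathrm{DAN}}
\newcommand{\pto}{\xrightarrow{p}}

\title{The Exact Tail Condition for Consistent Selection of Nested Models with the Scaled Inverse Chi-square Mixture of $g$-priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukhopadhyay (2015) proved that a scaled inverse chi-square mixture of $g$-priors selects consistently among $O(n^b)$ nested linear models, $0<b<1$, if the errors have four moments and the true model is separated from the smaller ones at rate $n^{-s}$ with $s<(1-b)/2$. We determine how far this can be improved. Suppose that the errors are i.i.d.\ and continuous, the mean square of the signal and the prior odds between models are bounded, and the true dimension is $O(n^b)$. For any number of regressors between $n^b$ and $n-2$, consistency holds for all designs and all such signals if and only if $s<1-b$ and the errors are in the domain of attraction of the normal law. No mixture of polynomial scale can weaken the condition on the errors. For $n^b$ regressors and regularly varying tails of index below two, we also find the limit of the worst-case probability of rejecting a true null model. With Cauchy errors it is $b/(2\pi)$ for Mukhopadhyay's prior with as many degrees of freedom as regressors, and $b/\pi$ for BIC.
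\end{abstract}

\section{Introduction}
Let $\y$ be a vector of $n$ responses, and let $\x_1,\ldots,\x_p$ be nonrandom regressors given in a fixed order. We take $p\le n-2$ and assume that $\one,\x_1,\ldots,\x_p$ are linearly independent, where $\one$ is the vector of ones. Such a collection is called a \emph{design}, and it may change with $n$. The data are generated as
\begin{equation}
\y=\bmu+\e, \label{model}
\end{equation}
where $\bmu$ is nonrandom and $\e$ has i.i.d.\ components with distribution $F$. The candidate models form the chain
\[
M_k:\quad \bmu=\beta_0\one+{\bf X}_k\boldsymbol\beta_k,\qquad k=0,1,\ldots,p,
\]
where ${\bf X}_k$ consists of the first $k$ regressors, centered. The smallest model containing $\bmu$ is the true model $M_{k_c}$, and $M_0$ is the null model.

The analysis uses a normal likelihood, whatever $F$ may be. Model $M_k$ receives prior probability $q_k>0$, and its parameters receive a mixture of the $g$-priors of \citet{Z86}. That is, $(\beta_0,\sigma^2)$ has density $1/\sigma^2$, and
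\[
\boldsymbol\beta_k\mid\beta_0,\sigma^2,g\sim N_k\big({\bf 0},g\sigma^2({\bf X}_k'{\bf X}_k)^{-1}\big),\qquad g\sim\pi .
\]
Let $P_k$ be the orthogonal projection on the columns of ${\bf X}_k$, and let $R_k^2=\y'P_k\y/\|\y-\bar y\one\|^2$. The posterior probability $\Pi(M_k|\y)$ is proportional to $q_kB_k(R_k^2)$, where \citep{L08}
\begin{equation}
B_k(r)=\int_0^\infty\frac{(1+g)^{(n-1-k)/2}}{\{1+g(1-r)\}^{(n-1)/2}}\,\pi(dg). \label{BF}
\end{equation}
The function $B_k$ is increasing. The procedure is \emph{consistent} if $\Pi(M_{k_c}|\y)\pto1$.

Standard choices of $\pi$ are those of \citet{ZS80}, \citet{L08} and \citet{B12}. For growing $p$, \citet{M15} proposed a scaled inverse chi-square distribution with scale $n^2$. (A later version of that paper is \citet{MS17}; our theorem numbers refer to the 2015 version.) Her Theorem 3.2 is a robustness statement. It gives consistency on the chain for every design, provided that $p=O(n^b)$ with $b<1$, that $F$ has a finite fourth moment, and that the separation exponent $s$ defined in Section 3 is less than $(1-b)/2$.

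Other results on posterior consistency with growing $p$ include those of \citet{SC11}, \citet{MGC15} and \citet{R22} for normal errors, and those of \citet{WM18}, who also consider non-normal errors. For penalized least squares with errors of finite variance, sufficient conditions were given by \citet{ZL95,ZL97}, \citet{S97} and \citet{KKC12}. Infinite variance is not always harmful: \citet{K89} showed that it makes AIC consistent for autoregressions. We know of no earlier necessary and sufficient condition on $F$ for a growing chain of regression models.

In this paper we settle all three restrictions in Mukhopadhyay's theorem. The growth condition is needed only for the true dimension, and $p$ may be as large as $n-2$. The correct condition on the separation is $s<1-b$. The correct condition on $F$ is that it belongs to the domain of attraction of the normal law ($\DAN$). This last condition remains necessary for every mixture of polynomial scale. For heavier, regularly varying tails, we compute the limiting worst-case probability of overfitting a null model.

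The proofs rest on the fact that, along a chain, overfitting is asymptotically caused by a single observation. Several ingredients are classical. Moments of $R^2$ under permutation go back to \citet{P37}, and \citet{BW62} showed that the leverages govern the sensitivity of a regression test to non-normality. The sum of reciprocal penalties arises as in the inequality of \citet{HR55}. The class $\DAN$ enters through a theorem of \citet{O80}, and our characterization is analogous to that of \citet{GGM97} for Student's statistic.

Section 2 gives two approximations, and Section 3 characterizes consistency. Section 4 contains the lower bound for general mixtures. Section 5 computes the probability of overfitting, and Section 6 concludes. All proofs are in the Appendix.

\section{Scaled inverse chi-square mixture on nested models}
The family of mixtures is
\begin{equation}
g\sim\tau^2\nu/\chi^2_\nu,\qquad \nu\ge1,\ \tau^2>0, \label{prior}
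\end{equation}
where both parameters may depend on $n$. We let $\nu=\infty$ stand for the fixed value $g=\tau^2$. Mukhopadhyay's prior has $\tau^2=n^2$, with $\nu=1$ or $\nu=p$. The Zellner--Siow prior has $\tau^2=n$ and $\nu=1$.

\subsection{Posterior probability}
Define the penalty $\lambda_k=-2\log\int g^{-k/2}\pi(dg)$. The following is a deterministic form of Result 2.1 of \citet{M15}. We need it because the original assumes four moments.

\begin{result}\label{res:BF}
Under (\ref{prior}), for $0\le k\le n-2$ and $0\le r<1$,
\begin{equation}
0\le-\lambda_k-(n-1)\log(1-r)-2\log B_k(r)\le\frac{k+1}{\tau^2}\Big(k+\frac{nr}{1-r}\Big). \label{approx}
\end{equation}
If $\nu=\infty$ then $\lambda_k=k\log\tau^2$. Otherwise $\lambda_0=0$ and, for $k\ge1$,
\begin{equation}
0\le\lambda_k-\lambda_{k-1}-\log\frac{\tau^2\nu}{\nu+k-1}\le\log2. \label{incr}
\end{equation}
\end{result}

\subsection{Reduction to a single observation}
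When $M_0$ is true, $R_k^2=\z'P_k\z$, where
\begin{equation}
\z=(\e-\bar e\one)/\sqrt T,\qquad T=\|\e-\bar e\one\|^2. \label{z}
\end{equation}
Result \ref{res:BF} suggests that overfitting is decided by whether $nR_k^2/\lambda_k$ exceeds one for some $k$. We study such maxima in a slightly more general form.

Let $Q_1,\ldots,Q_m$ be orthogonal projections with increasing ranges, such that $Q_k$ has rank $k$ and $Q_k\one={\bf 0}$. Let $h_{ki}$ be the $i$th diagonal entry of $Q_k$. Given $0<w_1\le\cdots\le w_m$, put
\begin{equation}
H_n=\sum_{k=1}^m\frac1{w_k},\qquad \eta_n=\max_k\frac{k}{w_k},\qquad a_i=\max_k\frac{nh_{ki}}{w_k}, \label{weights}
\end{equation}
and
\[
U=\max_k\frac{n\,\z'Q_k\z}{w_k},\qquad U^*=\max_i a_iz_i^2 .
\]
We call $a_i$ the \emph{weight} of observation $i$. All these objects may depend on $n$.

\begin{result}\label{res:one}
The weights satisfy $\sum_ia_i\le nH_n$ and $\max_ia_i\le n\eta_n$. For each $n$, let $\z$ be any exchangeable random unit vector orthogonal to $\one$. If $H_n=O(1)$ and $\eta_n\to0$, then $U-U^*\pto0$.
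\end{result}

With $w_k$ of order $k\log n$ and $m=\lfloor n^b\rfloor$, the sum $H_n$ stays bounded but does not tend to zero. A positive fraction of the observations can then have large weights, and this is why the tail of $F$ matters.

\section{Model selection consistency in general settings}
We use the assumptions of \citet{M15}, specialized to the chain, except that (A.2) no longer requires any moments.

\medskip\noindent
(A.1)\ $\bmu'\bmu\le Mn$ for a constant $M$.

\smallskip\noindent
(A.2)\ The errors are i.i.d.\ with a continuous distribution function $F$ that is free of $n$.

\smallskip\noindent
(A.3)\ There are constants $\delta>0$ and $0\le s<1$ such that $\bmu'(P_{k_c}-P_{k_c-1})\bmu\ge\delta n^{1-s}$ for all large $n$ with $k_c\ge1$.

\smallskip\noindent
(A.4)\ $\max_{k,l}q_k/q_l$ is bounded.
\medskip

The left side in (A.3) is the squared distance from $\bmu$ to the nearest model that does not contain it. Recall that a continuous $F$ is in $\DAN$ if and only if
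\[
L(x)=\int_{|t|\le x}t^2\,F(dt)
\]
varies slowly at infinity \citep[Section XVII.5]{F71}.

\begin{thm}\label{thm:main}
Take the prior (\ref{prior}) with $\tau^2=n^2$ and any $1\le\nu<\infty$, and assume (A.2) and (A.4). Fix $0<b<1$ and $0\le s<1$, and let $\lfloor n^b\rfloor\le p\le n-2$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Pi(M_{k_c}|\y)\pto1$ for every sequence of designs and every sequence of means satisfying (A.1), (A.3) and $k_c=O(n^b)$.
\item[(ii)] $F\in\DAN$ and $s<1-b$.
\end{itemize}
The implication from (ii) to (i) does not need the lower bound on $p$.
\end{thm}

\begin{remark}
Every continuous $F$ with finite variance is in $\DAN$, and so are some with infinite variance. For Student's $t$ errors and $s<1-b$, statement (i) holds exactly when there are at least two degrees of freedom.
\end{remark}

\begin{remark}
Continuity of $F$ cannot be dropped when $p=n-2$. Let $F$ be nondegenerate with an atom, let $M_0$ be true, and let $\x_k$ be the indicator of observation $k$. With probability bounded away from zero, $e_{n-1}=e_n$ and $\y$ is not constant. Then $R_p^2=1$, and Jensen's inequality gives $B_p(1)\ge\int g^{1/2}\pi(dg)\ge n$. For $\nu=1$ this Bayes factor is infinite, which is the information consistency of the prior.
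\end{remark}

\section{A lower bound for other mixtures}
One might hope to cover heavier tails by changing the mixture or the model prior. We now let $M_k$ have its own mixing distribution $\pi_k$, and we let $\pi_k$ and $q_k$ depend on $n$ and on the design. We say that the prior has \emph{polynomial scale} if the following holds.

\medskip\noindent
(A.5)\ There is a constant $\xi>0$ such that, for all large $n$ and all designs,
\[
(q_k/q_0)\,\pi_k([1,n^\xi])\ge n^{-\xi k},\qquad 1\le k\le p .
\]

\begin{thm}\label{thm:lower}
Assume (A.2) and (A.5), let $\lfloor n^b\rfloor\le p\le n-2$ for some $0<b<1$, and let $M_0$ be true. If $F\notin\DAN$, there is a sequence of designs for which
\[
\limsup_{n\to\infty}P\big\{\Pi(M_0|\y)\le1/n\big\}>0 .
\]
The first $\lfloor n^b\rfloor$ regressors can be taken to be indicators of disjoint groups.
\end{thm}

\begin{remark}
Suppose that $q_k/q_0\ge n^{-Ck}$ for some constant $C$. Then (A.5) holds for every fixed $g$ between $1$ and a power of $n$. It also holds for Mukhopadhyay's prior, and for the Zellner--Siow, hyper-$g$, hyper-$g/n$ and robust priors with their default hyperparameters. Some such condition is needed, as Remark \ref{rem:escape} shows.
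\end{remark}

\section{Probability of overfitting with heavier tails}
In this section $M_0$ is true, (A.2) and (A.4) hold, and $p=\lfloor n^b\rfloor$ with $0<b<1$. The prior is (\ref{prior}) with $\tau^2=n^d$ for a fixed $d\ge1$, and with $\nu=1$, $\nu=p$ or $\nu=\infty$. We will see that $\sum_{k=1}^p1/\lambda_k$ converges to
\begin{equation}
H=\begin{cases}\log\{d/(d-b)\}&\text{if }\nu=1,\\ b/d&\text{if }\nu=p\text{ or }\nu=\infty.\end{cases} \label{H}
\end{equation}
The worst-case probability of overfitting is
\[
\mathcal E_n(F)=\sup_{\text{designs}}P\Big\{\max_{k\ge1}\Pi(M_k|\y)\ge\Pi(M_0|\y)\Big\}.
\]

Let $0<\gamma<2$ and $\kappa=\gamma/2$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and put $V_j=\Gamma_j^{-1/\kappa}/\sum_l\Gamma_l^{-1/\kappa}$. The sequence $(V_j)$ has the Poisson--Dirichlet distribution with parameters $(\kappa,0)$ \citep{PY97}. For a random variable $A\ge0$, let $A_1,A_2,\ldots$ be i.i.d.\ copies of $A$ independent of $(V_j)$, and define
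\[
W_A=\sup_jA_jV_j,\qquad \Lambda_\gamma(H)=\sup\big\{P(W_A>1):A\ge0,\ EA\le H\big\}.
\]

\begin{thm}\label{thm:exact}
In the setting of this section the following hold.
\begin{itemize}
\item[(a)] If $P(|e_1|>x)$ varies regularly with index $-\gamma$, $0<\gamma<2$, then $\mathcal E_n(F)\to\Lambda_\gamma(H)$.
\item[(b)] The supremum of $\mathcal E_n(F)$ over all continuous $F$ tends to $\min(1,H)$. So does $\mathcal E_n(F)$ for each $F$ such that $P(|e_1|>x)$ varies slowly.
\end{itemize}
The same statements hold for selection by BIC, with $H=b$.
\end{thm}

The variational problem has an explicit solution when $\gamma\le1$ and $H$ is not too large.

\begin{result}\label{res:Lambda}
Let $C_\kappa=\sin(\pi\kappa)/(\pi\kappa)$. For $0<\gamma<2$ and $H>0$,
\[
\tfrac12C_\kappa\min(H,2)\le\Lambda_\gamma(H)\le\kappa^\kappa(1-\kappa)^{1-\kappa}C_\kappa H .
\]
The upper bound is an equality if $\gamma\le1$ and $H\le1/(1-\kappa)$. In particular, $\Lambda_1(H)=H/\pi$ for $H\le2$.
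\end{result}

Table \ref{tab} lists the resulting limits for Cauchy errors, which have $\gamma=1$.

\begin{table}[ht]
\centering
\caption{Limiting worst-case probability of overfitting the null model with $\lfloor n^b\rfloor$ nested regressors and Cauchy errors. The Zellner--Siow formula is for $b\le1-e^{-2}$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Procedure & Limit & Value at $b=1/2$\\
\hline
$\tau^2=n^2$, $\nu=p$ & $b/(2\pi)$ & 0.080\\
$\tau^2=n^2$, $\nu=1$ & $\pi^{-1}\log\{2/(2-b)\}$ & 0.092\\
$g=n$, or BIC & $b/\pi$ & 0.159\\
Zellner--Siow & $\pi^{-1}\log\{1/(1-b)\}$ & 0.221\\
\hline
\end{tabular}
\end{table}

\begin{example}\label{ex}
Take Cauchy errors, $\tau^2=n^2$ and $\nu=p$. Let $\x_k$ be the indicator of a group of $\lfloor n/(4k\log n)\rfloor$ observations, the groups being disjoint. This is a one-way layout with a reference group and $p$ further groups, whose sizes follow Zipf's law and which enter in order of size. Its largest leverage tends to zero. Yet $\Pi(M_0|\y)$ converges in distribution to a variable that equals $0$ with probability $b/(2\pi)$ and $1$ otherwise. Thus this design attains the worst case, and its errors are made with posterior certainty in the limit.
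\end{example}

\begin{remark}
Pairwise comparisons do not reveal this failure. Under $M_0$ we have $ER_k^2=k/(n-1)$ for every continuous $F$. Hence, by Result \ref{res:BF}, the Bayes factor of any one model $M_k$, $k=k(n)\ge1$, against $M_0$ tends to zero in probability.
\end{remark}

\begin{remark}\label{rem:escape}
There are two ways to obtain $\Pi(M_0|\y)\pto1$ for every continuous $F$. One is to restrict the design so that $\max_{k,i}n(P_k)_{ii}/k=o(\log n)$. The other is to allow all designs and use a fixed $g$ with $\log g/\log n\to\infty$ and $p\log g=o(n)$. Both claims are verified in Section \ref{sec:exact}.
\end{remark}

\section{Concluding remarks}
Under the assumptions of Theorem \ref{thm:main}, the scaled inverse chi-square mixture is consistent on all nested designs for precisely those errors that obey the central limit theorem with some normalization. Outside that class, raising the scale of $g$ from $n$ to $n^2$ reduces the worst-case probability of overfitting but does not remove it. For fixed $g$ and Cauchy errors, it exactly halves the limit.

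We have not found a closed form for $\Lambda_\gamma$ when $1<\gamma<2$, although Result \ref{res:Lambda} determines it within a factor of two for $H\le2$. The statements of Section 5 are limits, and we make no claim about their accuracy at moderate sample sizes.

\appendix
\section{Appendix}
\renewcommand{\theequation}{a.\arabic{equation}}
We write ``w.h.p.'' for ``with probability tending to one''. Assumption (A.2) is in force, and $\z$ and $T$ are as in (\ref{z}), except in the proof of Result \ref{res:one}, where $\z$ is general.

\subsection{Auxiliary results}
Exchangeability gives $Ez_i^2=1/n$ and $Ez_iz_j=-1/\{n(n-1)\}$ for $i\ne j$. Hence, for a projection $Q$ with $Q\one={\bf 0}$,
\begin{equation}
E\,\z'Q\z=\operatorname{rank}(Q)/(n-1). \label{mean}
\end{equation}
Let $z_{(1)}^2\ge z_{(2)}^2\ge\cdots$ be the ordered squares, and let $\varsigma$ be a uniform random permutation independent of $\z$. For nonrandom $a_i\ge0$, exchangeability also gives
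\begin{equation}
\max_ia_iz_i^2\overset{d}{=}\max_ja_{\varsigma(j)}z_{(j)}^2 . \label{perm}
\end{equation}
Finally, $T\ge\frac12\sum_{i\le n/2}(e_{2i}-e_{2i-1})^2$. By the law of large numbers there is $c_0>0$ such that
\begin{equation}
T\ge c_0n\quad\text{w.h.p.} \label{Tlow}
\end{equation}

\begin{lemma}\label{lem:DAN}
Let $F\in\DAN$. For each $\epsilon>0$, $T\le n^{1+\epsilon}$ w.h.p. If $a_i\ge0$ are nonrandom with $\sum_ia_i=O(n)$ and $\max_ia_i=o(n)$, then $\max_ia_iz_i^2\pto0$.
\end{lemma}

\begin{proof}
We use the following standard facts \citep[Sections VII.7 and XVII.5]{F71}. The mean of $F$ is finite, and we may take it to be zero because $T$ and $\z$ are shift invariant. We have $x^2P(|e_1|>x)=o(L(x))$. There are $c_n\to\infty$ with $nL(c_n)/c_n^2\to1$ and $\sum_ie_i^2/c_n^2\pto1$.

Since $L$ is nondecreasing and slowly varying, $c_n^2/n$ is bounded away from zero and $c_n^2=n^{1+o(1)}$. As $\bar e\pto0$, we get $T/c_n^2\pto1$. This proves the first claim.

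Fix $\epsilon>0$. Since $z_i^2\le1$, only indices with $a_i\ge\epsilon$ can have $a_iz_i^2>\epsilon$. For these put $t_i=(c_n/2)(\epsilon/a_i)^{1/2}$. Then $t_i\le c_n$, and $t_i\to\infty$ uniformly in $i$. W.h.p., $T\ge c_n^2/2$ and $|\bar e|\le1$. On this event, for large $n$, the inequality $a_iz_i^2>\epsilon$ implies $|e_i|>\sqrt2\,t_i-1\ge t_i$. The second claim follows from
\[
\sum_iP(|e_i|>t_i)\le o(1)\sum_i\frac{L(c_n)}{t_i^2}\le o(1)\frac{4L(c_n)}{\epsilon c_n^2}\sum_ia_i=o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ball}
For any sequence of nonzero orthogonal projections $Q$, $\e'Q\e\ge\operatorname{rank}(Q)/\log n$ w.h.p.
\end{lemma}

\begin{proof}
Write $\psi(Y,t)=\sup_xP(x\le Y\le x+t)$. The Kolmogorov--Rogozin inequality \citep{R61} states that, for independent $Y_i$ and $0<l_i\le l$,
\[
\psi\Big(\sum_iY_i,l\Big)\le Cl\Big[\sum_il_i^2\{1-\psi(Y_i,l_i)\}\Big]^{-1/2},
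\]
where $C$ is an absolute constant. By continuity of $F$, $\psi(e_1,t)\to0$ as $t\to0$. Fix $t>0$ with $\psi(e_1,t)\le1/2$.

Let $\uu$ be a unit vector and let $\theta>0$. If some $|u_i|\ge\theta$, conditioning on the other errors gives $P(|\uu'\e|\le x)\le\psi(e_1,2x/\theta)$. Otherwise, apply the inequality to the nonzero terms $u_ie_i$, with $l_i=|u_i|t$ and $l=\theta t$. This gives $P(|\uu'\e|\le x)\le\sqrt2C\theta$ for $x\le\theta t/2$. As $\theta$ is arbitrary,
\[
\omega(x):=\sup_{n,\uu}P\{(\uu'\e)^2\le x\}\to0\quad\text{as }x\to0 .
\]
Now write $\e'Q\e=\sum_{j=1}^m(\uu_j'\e)^2$ with orthonormal $\uu_j$. If this sum is less than $m/\log n$, at least half of its terms are at most $2/\log n$. By Markov's inequality that event has probability at most $2\omega(2/\log n)$.
\end{proof}

The next lemma constructs the unfavorable designs.

\begin{lemma}\label{lem:design}
Let $m=o(n)$, $w_1\to\infty$ and $H_n\to H\in(0,\infty)$. Fix positive numbers $\alpha_1,\ldots,\alpha_J$ and $f_1,\ldots,f_J$ with $\sum_lf_l<1$ and $\sum_l\alpha_lf_l<H$. For large $n$ there is a design consisting of the indicators of $m$ disjoint groups, with the following property. There are disjoint sets $I_1,\ldots,I_J$ of observations such that $|I_l|/n\to f_l$ and the weights (\ref{weights}) for $Q_k=P_k$ satisfy $a_i\ge\alpha_l$ on $I_l$.
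\end{lemma}

\begin{proof}
Since $\max_k1/w_k\to0$, we can choose disjoint sets $K_1,\ldots,K_J\subset\{1,\ldots,m\}$ with $\sum_{k\in K_l}1/w_k\to\alpha_lf_l$. Remove from $K_l$ those $k$ with $1+\alpha_lw_k>n$. This changes the sum by $O(m/n)$. Put $N_k=\lfloor n/(1+\alpha_lw_k)\rfloor$ for $k\in K_l$, and $N_k=1$ for all other $k$. Then $\sum_{k\in K_l}N_k=n\{f_l+o(1)\}$, and $\sum_kN_k<n$ for large $n$.

Take disjoint groups $G_k$ of sizes $N_k$, and let $I_l=\bigcup_{k\in K_l}G_k$. The groups do not cover all observations, so their indicators and $\one$ are linearly independent. The projection on the centered indicator of $G_k$ has diagonal entry $1/N_k-1/n$ at each $i\in G_k$, and $P_k$ dominates this projection. For $k\in K_l$ and $i\in G_k$ we get $nh_{ki}\ge n/N_k-1\ge\alpha_lw_k$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $P(|e_1|>x)$ vary regularly with index $-\gamma$, and let $a_i\ge0$ be nonrandom.
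\begin{itemize}
\item[(i)] If $\gamma=0$, then $z_{(1)}^2\pto1$.
\item[(ii)] Let $0<\gamma<2$. Suppose that the $a_i$ are bounded by a constant $K$ and that their empirical distribution converges weakly to the law of $A$. Then $\max_ia_iz_i^2\to W_A$ in distribution, and $P(W_A=1)=0$.
\item[(iii)] Let $0<\gamma<2$. If $\sum_ia_i=O(n)$ and $\max_ia_i=o(n)$, then
\[
\lim_{K\to\infty}\limsup_{n\to\infty}P\Big(\max_{i:\,a_i>K}a_iz_i^2>1/2\Big)=0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
In all three cases $Ee_1^2=\infty$, so $\|\e\|^2/n\pto\infty$. For any $t>0$, the Cauchy--Schwarz inequality gives
\[
\frac{\sqrt n\,|\bar e|}{\|\e\|}\le\frac{t\sqrt n}{\|\e\|}+\Big(\frac{\#\{i:|e_i|>t\}}n\Big)^{1/2}.
\]
Letting $n\to\infty$ and then $t\to\infty$, we obtain
\begin{equation}
n\bar e^2/\|\e\|^2\pto0,\qquad T/\|\e\|^2\pto1,\qquad \big\|\z-\e/\|\e\|\big\|\pto0. \label{center}
\end{equation}

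(i) For i.i.d.\ positive variables with a slowly varying tail, the ratio of the maximum to the sum tends to one in probability \citep{D52}. Apply this to the $e_i^2$ and use (\ref{center}).

(ii) The tail of $e_1^2$ has index $-\kappa\in(-1,0)$. Choose $v_n$ with $nP(e_1^2>v_n)\to1$. By \citet{LWZ81}, the $J$ largest values of $e_i^2/v_n$ and the sum $\|\e\|^2/v_n$ converge jointly in distribution to $\Gamma_1^{-1/\kappa},\ldots,\Gamma_J^{-1/\kappa}$ and $\sum_l\Gamma_l^{-1/\kappa}$, for each fixed $J$. By (\ref{center}), $(z_{(j)}^2)_{j\le J}$ converges in distribution to $(V_j)_{j\le J}$. The vector $(a_{\varsigma(j)})_{j\le J}$ is independent of $\z$ and converges in distribution to $(A_j)_{j\le J}$. The terms with $j>J$, both in (\ref{perm}) and in $W_A$, are at most $K/J$. This proves the convergence.

If $W_A=1$, then $A_jV_j=1$ for some $j$. Given $\Gamma_2,\Gamma_3,\ldots$, each $V_j$ is a strictly monotone function of the uniformly distributed variable $\Gamma_1$. Hence $V_j$ has no atoms, and $P(W_A=1)=0$.

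(iii) For $0<\theta<1$ let $G$ be the event that $T\ge\theta v_n$ and $n\bar e^2\le T$. By the above, $\liminf_nP(G)\to1$ as $\theta\to0$. Since $\max_ia_i=o(n)$, on $G$ and for large $n$ the inequality $a_iz_i^2>1/2$ implies
\[
|e_i|>\{T/(2a_i)\}^{1/2}-(T/n)^{1/2}\ge\{\theta v_n/(4a_i)\}^{1/2}.
\]
The right side tends to infinity uniformly in $i$, because $v_n/n\to\infty$. Fix $\kappa'\in(\kappa,1)$. For $a_i>K\ge1$ and large $n$, Potter's bound \citep[Theorem 1.5.6]{BGT87} gives
\[
P\{e_1^2>\theta v_n/(4a_i)\}\le2(4a_i/\theta)^{\kappa'}P(e_1^2>v_n)\le C_\theta K^{\kappa'-1}a_i/n .
\]
Sum over $i$, and let $n\to\infty$, $K\to\infty$ and $\theta\to0$ in this order.
\end{proof}

\subsection{Proof of Result \ref{res:BF}}
Let $E_k$ denote expectation under the probability measure $e^{\lambda_k/2}g^{-k/2}\pi(dg)$. Since $1+g(1-r)=(1+g)(1-r)+r$,
\[
B_k(r)=e^{-\lambda_k/2}(1-r)^{-(n-1)/2}\,E_k\bigg[\Big(1+\frac1g\Big)^{-k/2}\Big\{1+\frac r{(1+g)(1-r)}\Big\}^{-(n-1)/2}\bigg].
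\]
The quantity in square brackets lies between $\exp[-\{k+nr/(1-r)\}/(2g)]$ and $1$. For finite $\nu$, the law of $1/g$ under $E_k$ is gamma with shape $(\nu+k)/2$ and rate $\tau^2\nu/2$. Hence $E_k(1/g)\le(k+1)/\tau^2$, and this is also true for $\nu=\infty$. Jensen's inequality now gives (\ref{approx}).

For finite $\nu$, put $x=(\nu+k-1)/2\ge1/2$. Then
\[
\lambda_k-\lambda_{k-1}=\log(\tau^2\nu/2)-2\log\{\Gamma(x+1/2)/\Gamma(x)\}.
\]
By \citet{W48}, $x^2/(x+1/2)\le\{\Gamma(x+1/2)/\Gamma(x)\}^2\le x$. The left side is at least $x/2$, and (\ref{incr}) follows. \qed

\subsection{Proof of Result \ref{res:one}}
Write $Q_k=\sum_{j\le k}\uu_j\uu_j'$ with orthonormal $\uu_j$. As the $w_j$ are nondecreasing, $h_{ki}/w_k\le\sum_{j\le m}u_{ji}^2/w_j$ for every $k$. Summing over $i$ gives $\sum_ia_i\le nH_n$. Also $a_i\le n/w_1\le n\eta_n$.

Put $S_k=\z'Q_k\z$ and $S_k^*=\max_ih_{ki}z_i^2$. We first show that, for $n\ge4$ and an absolute constant $C$,
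\begin{equation}
E(S_k-S_k^*)^2\le Ck^2/n^2. \label{second}
\end{equation}
Write $Q=Q_k$ and $h_i=h_{ki}$, and let $D=\sum_ih_iz_i^2$. Since $Ez_1^2z_2^2\le1/\{n(n-1)\}$,
\[
E(D-S_k^*)^2\le E\{D(D-S_k^*)\}\le E\sum_{i\ne j}h_ih_jz_i^2z_j^2\le\frac{k^2}{n(n-1)}.
\]
It remains to treat $S_k-D=\sum_{i\ne j}Q_{ij}z_iz_j$. Let $t=\sum_ih_i^2\in[0,k]$. From $Q^2=Q$ and $Q\one={\bf 0}$ we obtain the following sums over distinct indices:
\[
\sum Q_{ij}^2=k-t,\qquad \sum Q_{ij}Q_{il}=2t-k,\qquad \sum Q_{ij}Q_{lr}=k^2+2k-6t .
\]
The same identities hold for the projection $\z\z'$, with $k$ replaced by $1$ and $t$ by $\sum_iz_i^4$. Put $\zeta=E\sum_iz_i^4\in[0,1]$ and $(n)_j=n(n-1)\cdots(n-j+1)$. By exchangeability,
\[
E(S_k-D)^2=\frac{2(k-t)(1-\zeta)}{(n)_2}+\frac{4(2t-k)(2\zeta-1)}{(n)_3}+\frac{(k^2+2k-6t)(3-6\zeta)}{(n)_4}.
\]
Each term is $O(k^2/n^2)$, which proves (\ref{second}).

Fix $\rho>1$ and $\epsilon>0$. Divide the indices into blocks $\{k:\rho^l\le w_k<\rho^{l+1}\}$, $l\in\mathbb Z$, and let $\mathcal K$ consist of the largest index of each nonempty block. Summing a geometric series gives
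\[
\sum_{k\in\mathcal K}\frac k{w_k}=\sum_{j=1}^m\ \sum_{k\in\mathcal K,\,k\ge j}\frac1{w_k}\le\frac{\rho^2}{\rho-1}H_n .
\]
By (\ref{second}) and Chebyshev's inequality,
\[
P\Big(\max_{k\in\mathcal K}\frac{n|S_k-S_k^*|}{w_k}>\epsilon\Big)\le\frac C{\epsilon^2}\sum_{k\in\mathcal K}\frac{k^2}{w_k^2}\le\frac{C\rho^2\eta_nH_n}{\epsilon^2(\rho-1)}\to0 .
\]
Both $S_k$ and $S_k^*$ are nondecreasing in $k$, and $U^*=\max_knS_k^*/w_k$. Comparing each index with the largest index of its block, we find that w.h.p.
\[
U\le\rho(U^*+\epsilon)\quad\text{and}\quad U^*\le\rho(U+\epsilon).
\]
Since $EU^*\le\sum_ia_i/n\le H_n$, the sequence $U^*$ is tight. Letting $\rho\downarrow1$ and $\epsilon\downarrow0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Write $B_k=B_k(R_k^2)$, and let $\RSS_k$ be the residual sum of squares of $M_k$. With $\tau^2=n^2$, (\ref{incr}) gives
\begin{equation}
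\log n\le\lambda_k-\lambda_{k-1}\le3\log n,\qquad1\le k\le p. \label{incr2}
\end{equation}

\medskip\noindent\emph{(ii) implies (i).}
By (A.4) it is enough to show that $\sum_{k\ne k_c}B_k/B_{k_c}\pto0$. For $k\ge k_c$,
\[
\RSS_k=\e'(I-\one\one'/n-P_k)\e=T(1-\z'P_k\z).
\]
By (\ref{mean}), $T/2\le\RSS_{k_c}\le T$ w.h.p. By (A.1) and (\ref{Tlow}), there is a constant $K$ such that w.h.p.
\begin{equation}
\|\y-\bar y\one\|^2\le2Mn+2T\le KT. \label{TSS}
\end{equation}
Thus $1-R_{k_c}^2\ge1/(2K)$ w.h.p., and the right side of (\ref{approx}) at $k=k_c$ is then $o(1)$. It follows that w.h.p., for all $k$ simultaneously,
\begin{equation}
2\log(B_k/B_{k_c})\le\lambda_{k_c}-\lambda_k+(n-1)\log(\RSS_{k_c}/\RSS_k)+1. \label{ratio}
\end{equation}
Fix $0<\theta<1/2$ and $0<\epsilon<\min(\theta/4,\,1-b-s)$. We divide the indices $k\ne k_c$ into five ranges, some of which may be empty. The inequalities below are for large $n$.

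\medskip\noindent\emph{Case I: $k<k_c$.}
Let $\uu$ be a unit vector in the range of $P_{k_c}-P_{k_c-1}$. By (\ref{mean}) and Lemma \ref{lem:DAN}, $(\uu'\e)^2=T(\uu'\z)^2=O_p(n^\epsilon)$. Hence (A.3) gives $(\uu'\y)^2\ge\delta n^{1-s}/2$ w.h.p. Now $\RSS_k\ge\RSS_{k_c}+(\uu'\y)^2$, and $\RSS_{k_c}\le n^{1+\epsilon}$ w.h.p. So (\ref{incr2}) and (\ref{ratio}) give, w.h.p.\ for all $k<k_c$,
\[
2\log(B_k/B_{k_c})\le3k_c\log n-\delta n^{1-s-\epsilon}/4+1 .
\]
Since $1-s-\epsilon>b$, the sum over this range tends to zero in probability.

\medskip\noindent\emph{Case II: $k=k_c+j$ with $1\le j\le n/\log n$.}
Apply Result \ref{res:one} with $Q_j=P_{k_c+j}-P_{k_c}$ and $w_j=j\log n$. Here $H_n\le2$ and $\eta_n=1/\log n$. Lemma \ref{lem:DAN} gives $U^*\pto0$, so $U\le1/8$ w.h.p. Therefore, w.h.p.\ for all such $j$,
\[
\frac{\RSS_k}{\RSS_{k_c}}=1-\frac{T\,\z'Q_j\z}{\RSS_{k_c}}\ge1-\frac{j\log n}{4n}.
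\]
Since $-\log(1-x)\le2x$ on $[0,1/2]$, (\ref{incr2}) and (\ref{ratio}) give $B_k/B_{k_c}\le2n^{-j/4}$. The sum of these bounds tends to zero.

\medskip\noindent\emph{Case III: $k_c+n/\log n<k\le\theta n$.}
Apply (\ref{mean}) and Markov's inequality at the largest $k$ in this range. Outside an event of probability at most $5\theta$, we have $\z'P_k\z\le1/4$, and hence $\RSS_{k_c}/\RSS_k\le4/3$, throughout the range. Also $\lambda_k-\lambda_{k_c}\ge n$. The right side of (\ref{ratio}) is then at most $-n/2$.

\medskip\noindent\emph{Case IV: $k>\theta n$ and $n-1-k\ge n^{1-\theta/4}$.}
Apply Lemma \ref{lem:ball} at the largest $k$ in this range. W.h.p., $\RSS_k\ge n^{1-\theta/4}/\log n$ throughout the range. By Lemma \ref{lem:DAN}, $\RSS_{k_c}\le n^{1+\theta/8}$ w.h.p., so that $\RSS_{k_c}/\RSS_k\le n^{\theta/2}$. Also $\lambda_k-\lambda_{k_c}\ge(\theta n-k_c)\log n$. The right side of (\ref{ratio}) is then at most $-(\theta/4)n\log n$.

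\medskip\noindent\emph{Case V: $m:=n-1-k<n^{1-\theta/4}$.}
For these nearly saturated models we use (\ref{BF}) directly. Since $p\le n-2$, Lemma \ref{lem:ball} gives $\RSS_p\ge1/\log n$ w.h.p. By (\ref{TSS}) and Lemma \ref{lem:DAN}, w.h.p.\ $1-R_k^2\ge\rho:=n^{-1-\epsilon}$ for all $k$. As $1+g\le(1+g\rho)/\rho$, we then have
\[
B_k\le\rho^{-m/2}\int(1+g\rho)^{-k/2}\pi(dg)\le n^m\big\{\pi((0,n])+(1+n^{-\epsilon})^{-k/2}\big\}.
\]
Chernoff's bound gives $\pi((0,n])=P(\chi_\nu^2\ge n\nu)\le(\sqrt2e^{-n/4})^\nu\le\sqrt2e^{-n/4}$. Since $k/n\to1$ and $m\log n=o(n^{1-\epsilon})$ uniformly over this range, $B_k\le\exp(-n^{1-\epsilon}/4)$. On the other hand, (\ref{approx}) and (\ref{incr2}) give $B_{k_c}\ge B_{k_c}(0)\ge n^{-2k_c}/2$, and $k_c\log n=o(n^{1-\epsilon})$. Hence $B_k/B_{k_c}\le\exp(-n^{1-\epsilon}/5)$.

\medskip
Each range contains fewer than $n$ models. We conclude that
\[
\limsup_nP\Big(\sum_{k\ne k_c}B_k/B_{k_c}>t\Big)\le5\theta\quad\text{for every }t>0 .
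\]
Letting $\theta\to0$ proves (i).

\medskip\noindent\emph{(i) implies (ii).}
We have $\pi((0,1))\le\int g^{-1}\pi(dg)=n^{-2}$. By Chernoff's bound, $\pi((n^3,\infty))=P(\chi_\nu^2<\nu/n)\le(e/n)^{\nu/2}$. So (A.5) holds with $\xi=3$. The mean $\bmu={\bf 0}$ is allowed in (i), and Theorem \ref{thm:lower}, which is proved independently below, shows that $F\in\DAN$.

Suppose that $s\ge1-b$. Take any design, put $k=\lfloor n^b\rfloor$, and let $\bmu=\sqrt k\,\uu$ for a unit vector $\uu$ in the range of $P_k-P_{k-1}$. Then $k_c=k$, and (A.1) and (A.3) hold. We have $\y'P_k\y\le2k+2T\z'P_k\z$ and $\|\y-\bar y\one\|^2\ge T(1-\z'P_k\z)$. By (\ref{mean}) and (\ref{Tlow}), $R_k^2=O_p(k/n)$. Thus $2\log B_k\le-k\log n+O_p(k)$, while $B_0=1$. By (A.4), $\Pi(M_{k_c}|\y)\pto0$, which contradicts (i). \qed

\subsection{Proof of Theorem \ref{thm:lower}}
The integrand in (\ref{BF}) equals $(1+g)^{-k/2}\{1-rg/(1+g)\}^{-(n-1)/2}$. For $1\le g\le n^\xi$ this is at least $(2n^\xi)^{-k/2}e^{nr/8}$. By (A.5),
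\[
(q_k/q_0)B_k(r)\ge\exp\{nr/8-(2\xi+1)k\log n\}.
\]
Take $m=\lfloor n^b\rfloor$, $Q_k=P_k$ and $w_k=16(\xi+1)k\log n$ in (\ref{weights}). If $U\ge1$, some model has posterior odds at least $n$ against $M_0$, so $\Pi(M_0|\y)\le1/n$. Moreover, $\eta_n\to0$ and $H_n\to H=b/\{16(\xi+1)\}$.

\citet{O80} proved that, for i.i.d.\ positive $Y_i$, the ratio $\max_iY_i/\sum_iY_i$ tends to zero in probability if and only if $E(Y_1;Y_1\le x)$ varies slowly. Since $F\notin\DAN$, the ratio $\max_i|e_i|/\|\e\|$ does not tend to zero in probability. Also
\[
\max_i|z_i|\ge\max_i|e_i|/\|\e\|-n^{-1/2}.
\]
Hence there is $\theta>0$ such that $P(z_{(1)}^2\ge\theta)\ge\theta$ for infinitely many $n$.

Apply Lemma \ref{lem:design} with $J=1$, $\alpha_1=2/\theta$ and $0<f_1<\min(1,\theta H/2)$. Choose the remaining $p-m$ regressors in any way that preserves linear independence. By (\ref{perm}),
\[
P(U^*\ge2)\ge P(z_{(1)}^2\ge\theta)\,|I_1|/n .
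\]
Result \ref{res:one} now gives $\limsup_nP(U\ge1)\ge\theta f_1>0$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{sec:exact}
Take $m=p$, $Q_k=P_k$ and $w_k=\lambda_k$. By Result \ref{res:BF}, every increment of $\lambda_k$ is at least $(1-b)\log n$, so $\eta_n\to0$. Uniformly in $k\le p$, we have $\lambda_k=k\log(n^d/k)+O(k)$ if $\nu=1$, and $\lambda_k=dk\log n+O(k)$ otherwise. Comparing the sum with an integral and substituting $k=n^u$, we find that $H_n$ tends to $\int_0^b(d-u)^{-1}du$ in the first case and to $b/d$ in the second. This is (\ref{H}).

Since $\lambda_p=o(n)$ and $p=o(\tau^2)$, (\ref{approx}) gives
\[
2\log B_k(x\lambda_k/n)=\{x-1+o(1)\}\lambda_k,
\]
uniformly in $0\le x\le2$ and $1\le k\le p$. Fix $0<\epsilon<1/4$. Each $B_k$ is increasing, and $\sum_{k\ge1}e^{-\epsilon\lambda_k/4}\to0$. By (A.4) we therefore have, uniformly in the design and the data,
\begin{equation}
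\Pi(M_0|\y)\to1\ \text{ on }\{U\le1-\epsilon\},\qquad \frac{\Pi(M_0|\y)}{\max_{k\ge1}\Pi(M_k|\y)}\to0\ \text{ on }\{U\ge1+\epsilon\}. \label{dichotomy}
\end{equation}
Result \ref{res:one} then gives, for any sequence of designs and of continuous error distributions,
\begin{equation}
P(U^*>1+2\epsilon)-o(1)\le P(\text{overfitting})\le P(U^*>1-2\epsilon)+o(1). \label{sandwich}
\end{equation}
BIC overfits when $-n\log(1-R_k^2)\ge k\log n$ for some $k\ge1$. Since $p\log n=o(n)$, it also satisfies (\ref{sandwich}), with $w_k=k\log n$ and $H=b$. The rest of the proof uses the procedure only through (\ref{sandwich}).

\medskip\noindent\emph{Upper bound in (a).}
Take designs and a subsequence along which the probability of overfitting tends to $\limsup_n\mathcal E_n(F)$. Fix $K$. Along a further subsequence, the empirical distribution of the truncated weights $a_i1\{a_i\le K\}$ converges to the law of some $A$. Since $\sum_ia_i\le nH_n$, we have $EA\le H$. By (\ref{sandwich}) and parts (ii) and (iii) of Lemma \ref{lem:stable},
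\[
\limsup_n\mathcal E_n(F)\le P(W_A\ge1-2\epsilon)+\epsilon_K,
\]
where $\epsilon_K$ does not depend on $\epsilon$ and tends to zero as $K\to\infty$. As $\epsilon\to0$, the first term tends to $P(W_A>1)\le\Lambda_\gamma(H)$. Now let $K\to\infty$.

\medskip\noindent\emph{Lower bound in (a).}
Suppose first that $A$ takes finitely many values, with $P(A>0)<1$ and $EA<H$. Lemma \ref{lem:design} gives designs whose weights dominate bounded weights with limiting empirical law that of $A$. By (\ref{sandwich}) and Lemma \ref{lem:stable}(ii), letting $\epsilon\to0$,
\[
\liminf_n\mathcal E_n(F)\ge P(W_A>1).
\]
For a general $A$ with $EA\le H$, let $Y$ be uniform on $(0,1)$ and independent of $A$. The variables
\[
A^{(l)}=1\{Y>1/l\}\min\big(l,\,2^{-l}\lfloor2^lA\rfloor\big)
\]
are of the kind just treated, and they increase to $A$. Hence $P(W_{A^{(l)}}>1)$ increases to $P(W_A>1)$, which proves the lower bound.

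\medskip\noindent\emph{Part (b).}
Since $EU^*\le H_n$, Markov's inequality and (\ref{sandwich}) give $\limsup_n\sup_F\mathcal E_n(F)\le\min(1,H)$. Conversely, let the tail vary slowly. Apply Lemma \ref{lem:design} with $J=1$, $\alpha_1=1+3\epsilon$ and any $0<f_1<\min(1,H/\alpha_1)$. By (\ref{perm}) and Lemma \ref{lem:stable}(i), $\liminf_nP(U^*>1+2\epsilon)\ge f_1$. Let $f_1$ increase to its upper limit, and then let $\epsilon\to0$. \qed

\medskip\noindent\emph{Verification of Remark \ref{rem:escape}.}
Under the leverage condition, $U^*\le\max_ia_i\to0$. For the fixed $g$ of that remark, $\lambda_k=k\log g$, so $\eta_n\to0$ and $EU^*\le H_n\to0$, and the derivation of (\ref{dichotomy}) is unchanged. In both cases Result \ref{res:one} gives $U\pto0$, and (\ref{dichotomy}) applies.

\subsection{Proof of Result \ref{res:Lambda} and of Example \ref{ex}}
The points $Y_j=\Gamma_j^{-1/\kappa}$ form a Poisson process whose mean measure gives mass $t^{-\kappa}$ to $(t,\infty)$. Their sum $S$ satisfies $Ee^{-tS}=\exp\{-\Gamma(1-\kappa)t^\kappa\}$. Therefore
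\[
ES^{-\kappa}=\frac1{\Gamma(\kappa)}\int_0^\infty t^{\kappa-1}Ee^{-tS}\,dt=\frac1{\kappa\Gamma(\kappa)\Gamma(1-\kappa)}=C_\kappa .
\]
For $a>1$, the inequality $aV_j>1$ is equivalent to $Y_j>(S-Y_j)/(a-1)$. The Mecke formula for Poisson processes gives
\[
\sum_jP(aV_j>1)=E\{S/(a-1)\}^{-\kappa}=C_\kappa(a-1)^\kappa .
\]
By the union bound,
\begin{equation}
P(W_A>1)\le C_\kappa E(A-1)_+^\kappa . \label{union}
\end{equation}
The function $(a-1)_+^\kappa/a$ has maximum $\kappa^\kappa(1-\kappa)^{1-\kappa}$, attained at $a=1/(1-\kappa)$. This proves the upper bound.

At most one $V_j$ exceeds $1/2$. Hence, when $A\le2$, the events $\{A_jV_j>1\}$ are disjoint and (\ref{union}) is an equality. For the lower bound, take $A=2$ with probability $\min(H,2)/2$ and $A=0$ otherwise. If $\gamma\le1$ and $H\le1/(1-\kappa)$, take $A=1/(1-\kappa)\le2$ with probability $(1-\kappa)H$ and $A=0$ otherwise. This choice attains the upper bound. \qed

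\medskip
In Example \ref{ex}, the groups have sizes $N_k=\lfloor n/(4k\log n)\rfloor$ and cover a fraction $b/4+o(1)$ of the observations. If observation $i$ is in group $j\le k$, then $h_{ki}=1/N_j-1/n$. For all other $i$, $h_{ki}=O(1/n)$ uniformly. Since $\lambda_k=\{2+o(1)\}k\log n$, the weights converge uniformly to $2$ on the groups and to $0$ elsewhere.

By Result \ref{res:one} and Lemma \ref{lem:stable}(ii), $U\to W_A$ in distribution, where $A=2$ with probability $b/4$ and $A=0$ otherwise. Equality holds in (\ref{union}), and $C_{1/2}=2/\pi$, so $P(W_A>1)=b/(2\pi)$. Since $P(W_A=1)=0$, the claim follows from (\ref{dichotomy}). \qed

\end{document}
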